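# Almost Sure Convergence of the Canonical Decomposition for Square Integrable Processes with Independent Scores

Claude

*Autonomous unpublished manuscript*

The canonical decomposition expands a square integrable process $X$ in its canonical variables with respect to a second process $Y$. It is known to converge in mean square. We study when it converges for almost every sample path, whatever the process $Y$. For processes of infinite rank with independent standardized principal component scores $\eta_j$, we give a necessary and sufficient condition on the tails of the scores. For independent, identically distributed scores it reads

$$\int_1^\infty \sup_{y\ge x}\{y^2P(|\eta_1|>y)\}\,\frac{\log x}{x}\,dx<\infty .$$

When the condition fails, there is a functional linear model with Gaussian errors whose canonical approximations converge to $X$ in mean square and are unbounded with probability one. The criterion also identifies the independent standardized sequences in whose closed linear span every orthonormal system is a convergence system.

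*Key words:* Canonical decomposition, convergence system, functional data analysis, Karhunen-Loève expansion, maximal inequality, orthogonal series

## 1. Introduction

Series expansions are used in functional data analysis to replace an observed curve by a few scores. For principal components this is justified curve by curve, since the Karhunen-Loève series of a sample path is its expansion in an orthonormal system. When curves come in pairs $(X,Y)$, one may prefer scores that reflect the dependence between them. He, Müller and Wang (2003) introduced the canonical decomposition for this purpose and proved that it converges in mean square. Its coefficients are uncorrelated, but its basis functions need not be orthogonal. It is therefore unclear whether adding canonical components recovers an individual curve.

Functional canonical analysis was developed by Leurgans, Moyeed and Silverman (1993) and Eubank and Hsing (2008), among others. The decomposition was applied to regression by He, Müller, Wang and Yang (2010) and extended to several processes by Yamamoto and Terada (2026). Its pathwise behavior does not seem to have been studied.

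Sufficient conditions can be drawn from the theory of random series. For Gaussian $X$ the terms are independent, and the theorem of Itô and Nisio (1968) applies. An orthonormal system on whose span the $L_p$ and $L_2$ norms are equivalent, for some $p>2$, is a *convergence system*: all its series with square summable coefficients converge almost surely. See Gaposhkin (1966), and compare Lai and Wei (1983) and Christ and Kiselev (2001). Balykbaev (1986) replaced $L_p$ by Orlicz spaces $L^2\log^\alpha L$ with $\alpha$ sufficiently large; see also Kashin and Limonova (2020). Paszkiewicz (2010) and Bednorz (2013) characterized the coefficients that give convergence for all orthonormal systems, and Lewko and Lewko (2014) showed that every finite-dimensional span has some well-behaved orthonormal basis. In our problem the span is given, and both the basis and the coefficients are arbitrary.

We address two questions. First, for which processes with independent scores does the canonical decomposition converge almost surely for every $Y$? We answer this completely, with no assumption of symmetry, identical distribution or moments beyond the second. Second, how much is owed to independence? For independent, identically distributed scores, $E[\eta_1^2\log_+^2|\eta_1|]<\infty$ suffices, and for regular tails the exact condition is $E[\eta_1^2\log_+|\eta_1|]<\infty$. For dependent scores, even a uniform $L^2\log^2L$ bound on all standardized linear functionals is insufficient.

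Section 2 contains the notation. In Section 3 the problem is reduced to scalar orthogonal series. The main result and examples are in Section 4, and dependent scores are considered in Section 5. Proofs are given in Section 6, and the classical inequalities that they use are listed in an appendix.

## 2. Canonical Decomposition and Pathwise Convergence

Let $L_2(T_1)$ and $L_2(T_2)$ be real, separable and infinite-dimensional. Throughout, $X$ is a centered process in $L_2(T_1)$ with $E\|X\|^2<\infty$, whose covariance operator $R_{XX}$ has infinite rank. We fix a Karhunen-Loève expansion

$$X=\sum_{j=1}^\infty\sqrt{\lambda_j}\,\eta_j\theta_j,\qquad \lambda_j>0,\quad E\eta_j=0,\quad E[\eta_i\eta_j]=\delta_{ij},\tag{1}$$

and call the $\eta_j$ the *scores*. Let $H_0$ be the linear span of the orthonormal eigenfunctions $\theta_j$, and $H$ its closure. For $a\in H$ write

$$a(j)=\langle a,\theta_j\rangle,\qquad \eta(a)=\sum_j a(j)\eta_j,$$

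where the sum converges in mean square. Then $E[\eta(a)^2]=\|a\|^2$ and $\langle u,X\rangle=\eta(R_{XX}^{1/2}u)$.

Let $Y$ be a centered square integrable process in $L_2(T_2)$, defined together with $X$ on a possibly enlarged probability space. Denote its positive eigenvalues by $\mu_i$, and the correlation between $\eta_j$ and its $i$-th score by $r_{ji}$. We call $Y$ a *partner* of $X$ if

$$\sum_{i,j}r_{ji}^2\,(\lambda_j^{-1}+\mu_i^{-1})<\infty.\tag{2}$$

This is Condition 4.5 of He, Müller and Wang (2003). By their Theorem 4.8, the canonical correlations $\rho_1\ge\rho_2\ge\dots>0$ are then the singular values of the Hilbert-Schmidt operator $R=R_{XX}^{-1/2}R_{XY}R_{YY}^{-1/2}$, which has matrix $(r_{ji})$. If $p_i\in H$ are the corresponding orthonormal left singular functions, the weight functions $u_i=R_{XX}^{-1/2}p_i$ exist in $L_2(T_1)$, and the canonical variables of $X$ are $U_i=\langle u_i,X\rangle=\eta(p_i)$.

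The canonical approximations of their Theorem 5.1 are

$$X_{c,k}=\sum_{i=1}^kU_ih_i,\qquad h_i=R_{XX}u_i=R_{XX}^{1/2}p_i .\tag{3}$$

Since $\sum_i\|h_i\|^2\le\sum_j\lambda_j$, they converge in mean square to a process $X_{c,\infty}$. This limit is $X$ if $\{p_i\}$ is a basis of $H$. If $R$ has finite rank, the sum terminates.

**Definition 2.1** The process $X$ has the *pathwise property* if $\|X_{c,k}-X_{c,\infty}\|\to0$ almost surely, for every partner $Y$ and every choice of the singular functions.

The next definition describes a failure of this property that cannot be attributed to ties, irregular weight functions or incompleteness.

**Definition 2.2** A partner $Y$ is *divergent* if the following hold:

- (a) $Y=BX+Z$, where $B$ is a Hilbert-Schmidt operator and $Z$ is a Gaussian process independent of $X$;
- (b) the $\rho_i$ are distinct, each $u_i$ belongs to $H_0$, and $E\|X_{c,k}-X\|^2\to0$;
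- (c) $\sup_k|\langle X_{c,k},\theta_1\rangle|=\infty$ almost surely.

## 3. Alternative Characterization by Orthogonal Series

By an *orthogonal series of $X$* we mean a series

$$\sum_{i=1}^\infty\eta(d_i),\qquad d_i\in H\text{ pairwise orthogonal},\quad\sum_i\|d_i\|^2<\infty .\tag{4}$$

All such series converge almost surely exactly when every orthonormal system in the closed linear span of the scores is a convergence system. The following result does not require independence.

**Theorem 3.1**

- (a) *$X$ has the pathwise property if and only if every orthogonal series of $X$ converges almost surely.*
- (b) *If the partial sums of some orthogonal series of $X$ are almost surely unbounded, then $X$ has a divergent partner.*

The pathwise property thus depends only on the joint distribution of the scores. No rate of decay of the eigenvalues and no smoothness of the eigenfunctions can enforce it.

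## 4. The criterion for independent scores

Let $\mathcal G$ be the class of bounded nonincreasing functions $g:(0,\infty)\to[0,\infty)$ with

$$\int_1^\infty g(x)\,\frac{\log x}{x}\,dx<\infty.\tag{5}$$

The following condition asks for a uniform improvement of Chebyshev's inequality, up to summable errors.

**Condition 4.1** There exist $g\in\mathcal G$ and $\varepsilon_j\ge0$ with $\sum_j\varepsilon_j<\infty$ such that

$$P(|\eta_j|>x)\le\frac{g(x)}{x^2}+\varepsilon_j,\qquad x>0,\ j\ge1.\tag{6}$$

**Theorem 4.2** *Assume that the scores in (1) are independent.*

- (a) *If Condition 4.1 holds, then every orthogonal series of $X$ converges almost surely, and $X$ has the pathwise property.*
- (b) *If Condition 4.1 fails, then some orthogonal series of $X$ has almost surely unbounded partial sums, and $X$ has a divergent partner.*
- (c) *If Condition 4.1 holds with all $\varepsilon_j=0$, then there is a constant $C$, depending only on $g$, such that for every partner, $k\ge1$ and $y>0$,*

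$$P\Big(\sup_{l\ge k}\|X_{c,l}-X_{c,\infty}\|>y\Big)\le\frac{C}{y^2}\,E\|X_{c,k}-X_{c,\infty}\|^2.\tag{7}$$

The proofs of (a) and (c) use only that the $p_i$ are orthonormal. They therefore also apply to $\sum_i\eta(p_i)R_{XX}^{1/2}p_i$ when $R$ is merely compact and weight functions do not exist.

**Corollary 4.3** *Let the scores be independent and identically distributed, and put $\bar g(x)=\sup_{y\ge x}y^2P(|\eta_1|>y)$. Then $X$ has the pathwise property if and only if*

$$\int_1^\infty\bar g(x)\,\frac{\log x}{x}\,dx<\infty,\tag{8}$$

*and in that case (7) holds. For (8), it is sufficient that $E[\eta_1^2\log_+^2|\eta_1|]<\infty$ and necessary that $E[\eta_1^2\log_+|\eta_1|]<\infty$. The latter condition is also sufficient if $x^2P(|\eta_1|>x)$ is eventually nonincreasing.*

The next two examples show that (8) is not equivalent to any moment condition.

**Example 4.4** Let the scores be independent and identically distributed, with

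$$P(|\eta_1|>x)\asymp x^{-2}(\log x)^{-2}(\log\log x)^{-\gamma},\qquad x\to\infty,$$

where $\gamma\ge0$. The pathwise property holds if and only if $\gamma>1$. For every $\gamma$ and every $\alpha>1$, one has $E[\eta_1^2\log_+^\alpha|\eta_1|]=\infty$.

**Example 4.5** Let $\phi\ge0$ be any function with $\liminf_{x\to\infty}\phi(x)/\log^2x=0$. Choose $2<z_n\uparrow\infty$ with $\sum_n(1+\phi(z_n))/\log^2z_n<1/2$. Let the scores be independent copies of a symmetric variable with

$$P(|\eta_1|=z_n)=z_n^{-2}\log^{-2}z_n,$$

the remaining mass being placed at two points $\pm z_0$ so that the variance is one. Then $E[\eta_1^2\phi(|\eta_1|)]<\infty$. However, $\bar g(x)\ge\log^{-2}z_n$ for $x<z_n$, so each interval $(\sqrt{z_n},z_n)$ contributes at least $3/8$ to (8). Hence $X$ has a divergent partner.

When the scores are not identically distributed, divergence can occur for very regular curves.

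**Example 4.6** For $\beta\ge0$, let

$$X(t)=\sqrt2\sum_{j=1}^\infty2^{-j}\eta_j\cos(\pi jt),\qquad t\in[0,1],$$

where the $\eta_j$ are independent, equal $\pm j^{\beta/2}$ with probability $j^{-\beta}/2$ each, and vanish otherwise. The paths are real analytic and bounded by a nonrandom constant.

Condition 4.1 holds for $\beta=0$. It also holds for $\beta>1$, with $g=0$ and $\varepsilon_j=j^{-\beta}$. For $0<\beta\le1$, inequality (6) at $x=j^{\beta/2}/2$ would give $\varepsilon_j\ge j^{-\beta}/2$ for large $j$, since $g(x)\to0$. Thus $X$ has a divergent partner exactly when $0<\beta\le1$.

## 5. Processes with dependent scores

To measure what independence contributes, we compare Theorem 4.2 with what follows from moment bounds alone. Let $\phi:[0,\infty)\to[1,\infty)$ be nondecreasing and of at most polynomial growth, and consider the assumption

$$\sup_{a\in H,\ \|a\|=1}E\big[\eta(a)^2\phi(|\eta(a)|)\big]<\infty.\tag{9}$$

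**Theorem 5.1**

- (a) *If $\int_1^\infty x^{-1}\phi(x)^{-1/2}dx<\infty$, then (9) implies the pathwise property.*
- (b) *If this integral diverges, then every covariance operator of infinite rank belongs to a process that satisfies (9) and has a divergent partner.*

Part (a) follows from the classical dyadic argument for lacunary systems and is of the type obtained by Balykbaev (1986). We claim no novelty for it.

For $\phi(x)=\log^\alpha(e+x)$, assumption (9) guarantees the pathwise property precisely when $\alpha>2$. More generally, convergence of the integral forces $\phi(x)/\log^2x\to\infty$. The convergent cases of Example 4.4 are therefore beyond the reach of every sufficient condition of the form (9).

## 6. Auxiliary results and proofs

Put $x_k=2^{2^k}$. Since $\int_{x_k}^{x_{k+1}}x^{-1}\log x\,dx=\frac32(\log2)^24^k$, a bounded nonincreasing $g\ge0$ belongs to $\mathcal G$ if and only if

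$$\sum_k4^kg(x_k)<\infty.\tag{10}$$

The class $\mathcal G$ is closed under sums, positive multiples and dilations of the argument. For $d_1,\dots,d_n\in H$ we write $W_l=d_1+\dots+d_l$ and $W_0=0$.

The first lemma is needed to construct partners.

**Lemma 6.1** *Let $\{f_i\}$ be an orthonormal basis of $H$, and let $a\in H$ have norm one. There is an orthogonal operator $O$ on $H$ such that $Oa=\theta_1$, $Of_i\in H_0$ for all $i$, and $O-\mathrm{Id}$ is a Hilbert-Schmidt operator.*

*Proof.* Let $O_0$ be the reflection exchanging $a$ and $\theta_1$, or the identity if they coincide. Suppose that $O_{n-1}$ is orthogonal, $O_{n-1}a=\theta_1$, and

$$F=\mathrm{span}\{\theta_1,O_{n-1}f_1,\dots,O_{n-1}f_{n-1}\}\subset H_0 .$$

Let $w$ be the projection of $O_{n-1}f_n$ onto $F^\perp$. If $w\in H_0$, set $O_n=O_{n-1}$.

Otherwise, note that $H_0\cap F^\perp$ is dense in $F^\perp$, because the projection onto $F^\perp$ maps $H_0$ into itself. Choose $w'\in H_0\cap F^\perp$ with $\|w'\|=\|w\|$, so close to $w$ that the plane rotation $Q$ taking $w$ to $w'$ satisfies $\|Q-\mathrm{Id}\|_{HS}\le2^{-n}$. This rotation fixes $F$ pointwise. Set $O_n=QO_{n-1}$.

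In both cases $O_na=\theta_1$, $O_nf_n\in H_0$, $O_nf_i=O_{n-1}f_i$ for $i<n$, and $\|O_n-O_{n-1}\|_{HS}\le2^{-n}$. The norm limit of the $O_n$ is orthogonal and has the required properties. $\diamond$

The next two results give the sufficiency of Condition 4.1. They concern random variables $\zeta_j$ satisfying, for some $g\in\mathcal G$,

$$P(|\zeta_j|>x)\le g(x)/x^2,\qquad x>0,\ j\ge1.\tag{11}$$

**Lemma 6.2** *Assume (11). Let $d_1,\dots,d_n$ be orthogonal with $\sum_i\|d_i\|^2\le\sigma^2$, where $\sigma>0$, and let $M_j=\max_l|W_l(j)|$. Then*

$$\sum_jP(|\zeta_j|M_j>y)\le K\sigma^2/y^2,\qquad y\ge\sigma,$$

*where $K$ depends only on $g$.*

*Proof.* We may take $\sigma=1$. It suffices to bound the sum over a finite set of indices, relabelled so that $M_1\ge M_2\ge\dots>0$.

For each $j\le N$ choose $l_j$ with $|W_{l_j}(j)|=M_j$. Cutting the sequence $(d_i)$ at the points $l_j$ and summing within the pieces gives at most $N$ orthogonal elements whose partial sums include all the $W_{l_j}$. Inequality (A1) of the Appendix, for counting measure on the coordinates, yields

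$$\sum_{j\le N}M_j^2\le(2+\log_2N)^2.\tag{12}$$

In particular, $M_j\le(2+\log_2j)/\sqrt j$. Hence there is an absolute constant $k_0\ge2$ such that $M_j\le j^{-1/4}\le1/x_{k-2}$ whenever $k\ge k_0$ and $j\ge x_k$. We use (11), and then (12) on each of the ranges $j<x_{k_0}$ and $x_k\le j<x_{k+1}$. For $y\ge1$ this gives

$$y^2\sum_jP(|\zeta_j|M_j>y)\le\sum_jM_j^2\,g(y/M_j)\le(2+2^{k_0})^2\sup g+\sum_{k\ge k_0}(2+2^{k+1})^2g(x_{k-2}).$$

The right side is finite by (10). $\diamond$

The following proof uses chaining with adaptive truncation, a method from the theory of bracketing; see Ossiander (1987) and Andersen, Giné, Ossiander and Zinn (1988).

**Proposition 6.3** *Let the $\zeta_j$ be independent and centered, with $E\zeta_j^2\le1$, and assume (11). Write $\zeta(a)=\sum_ja(j)\zeta_j$. For orthogonal $d_1,\dots,d_n$ and $y>0$,*

$$P\Big(\max_l|\zeta(W_l)|>y\Big)\le\frac C{y^2}\sum_i\|d_i\|^2,\tag{13}$$

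*where $C$ depends only on $g$.*

*Proof.* We may assume that all $d_i\ne0$ and $\sum_i\|d_i\|^2=1/2$. By a passage to the limit in probability, we may also assume that only finitely many $\zeta_j$ are nonzero. It suffices to show that

$$P\Big(\max_l|\zeta(W_l)|>C_0y\Big)\le C/y^2,\qquad y\ge1,$$

with an absolute constant $C_0$. Suppose first that the $\zeta_j$ are symmetric.

Put $t_l=\|W_l\|^2$, so that $\|W_l-W_{l'}\|^2=|t_l-t_{l'}|$. A *cell of level* $m\ge0$ is a nonempty set of the form $\{l:s2^{-m}\le t_l<(s+1)2^{-m}\}$, with $s$ an integer. Cells of different levels are regarded as different. There are at most $2^m$ cells of level $m$, and for large $m$ they are singletons. For a cell $I$ of level $m$, set

$$W_I=W_{\min I},\qquad M_j(I)=\max_{l\in I}|W_l(j)-W_I(j)|,\qquad y_m=y2^{-m/8}.$$

Call $j$ *large for $I$* if $|\zeta_j|M_j(I)>y_m$. Lemma 6.2 with $\sigma=2^{-m/2}\le y_m$ shows that

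$$\sum_jP(j\text{ is large for }I)\le K2^{-3m/4}y^{-2}.$$

By independence, the probability that two different indices are large for $I$ is at most the square of this bound. Let $E_1$ be the event that some index is large for the cell of level $0$, or that some cell has two large indices. Then

$$P(E_1)\le Ky^{-2}+K^2y^{-4}\sum_{m\ge1}2^{-m/2}\le Cy^{-2}.$$

For a cell $I$ of level $m\ge1$, let $I'$ be the cell of level $m-1$ containing it. Let $\chi_j(I)$ be the indicator that $j$ is large for none of the cells of levels $0,\dots,m-1$ that contain $I$, and define

$$D(I)=\sum_j\zeta_j\,\chi_j(I)\,(W_I(j)-W_{I'}(j)).$$

Since $\chi_j(I)$ is a function of $|\zeta_j|$, the summands are independent and symmetric. They are bounded by $y_{m-1}$, and their variances add up to at most $2^{-(m-1)}$. Hence

$$E[D(I)^4]\le3\cdot4^{-(m-1)}+y_{m-1}^22^{-(m-1)}\le4y^22^{-5(m-1)/4}.$$

Let $E_2$ be the event that $|D(I)|>y2^{-m/32}$ for some $m\ge1$ and some cell $I$ of level $m$. By Markov's inequality,

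$$P(E_2)\le4y^{-2}\sum_{m\ge1}2^m\,2^{m/8}\,2^{-5(m-1)/4}\le Cy^{-2}.$$

Now fix $l$, and let $I_m$ be the cell of level $m$ containing it. Let $\nu_j$ be the first $m$ such that $j$ is large for $I_m$, with $\nu_j=\infty$ if there is none. Then $\chi_j(I_m)=1\{\nu_j\ge m\}$. Since $W_{I_0}=0$ and $W_{I_m}=W_l$ for large $m$, telescoping gives

$$\zeta(W_l)=\sum_{m\ge1}D(I_m)+\sum_{m\ge0}\ \sum_{j:\,\nu_j=m}\zeta_j\,(W_l(j)-W_{I_m}(j)).$$

Outside $E_1$, the inner sum is empty for $m=0$ and has at most one term for each $m\ge1$. That term is bounded by $2|\zeta_j|M_j(I_{m-1})\le2y_{m-1}$. Thus, outside $E_1\cup E_2$,

$$\max_l|\zeta(W_l)|\le y\sum_{m\ge1}\big(2^{-m/32}+2\cdot2^{-(m-1)/8}\big),$$

which settles the symmetric case.

In general, let $(\zeta_j')$ be an independent copy of $(\zeta_j)$. The symmetric variables $(\zeta_j-\zeta_j')/2$ satisfy the assumptions with $2g$ in place of $g$. Since $P(|\zeta'(W_l)|\le2)\ge3/4$ for each $l$, conditioning on $(\zeta_j)$ gives

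$$\tfrac34P\Big(\max_l|\zeta(W_l)|>y+2\Big)\le P\Big(\max_l|\zeta(W_l)-\zeta'(W_l)|>y\Big).$$

The general case follows. $\diamond$

For necessity we need two further lemmas. For $k\ge1$, a *$k$-family* is a finite, possibly empty, set $A$ of indices together with numbers $y_j$, $j\in A$, such that

$$y_j\ge x_k,\qquad\sum_{j\in A}y_j^{-2}\le4^k.$$

An *admissible family* is a finite union of $k$-families with distinct values of $k$ and disjoint index sets. The first lemma is an exhaustion argument in the spirit of Nikishin (1970).

**Lemma 6.4** *Let $F_j:(0,\infty)\to[0,1]$, $j\ge1$, satisfy $\sum_{j\in A}F_j(y_j)\le1$ for every admissible family. Then there are $g\in\mathcal G$ and summable $\varepsilon_j\ge0$ with $F_j(y)\le g(y)y^{-2}+\varepsilon_j$ for all $j$ and $y$.*

*Proof.* Start with $\beta_j^{(0)}=0$. At stage $k\ge1$, let $\gamma_k\le1$ be the supremum of

$$\sum_{j\in A}\big(F_j(y_j)-\beta_j^{(k-1)}\big)_+$$

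over all $k$-families, and choose a $k$-family for which this sum is at least $\gamma_k/2$. Put $\beta_j^{(k)}=\max\{\beta_j^{(k-1)},F_j(y_j)\}$ for its indices, and $\beta_j^{(k)}=\beta_j^{(k-1)}$ for all others.

Each nonzero $\beta_j^{(n)}$ is a value $F_j(y_j)$ from one of the first $n$ stages. Retaining $j$ only at that stage produces an admissible family. Therefore

$$\tfrac12\sum_{k\le n}\gamma_k\le\sum_j\beta_j^{(n)}\le1.$$

It follows that $\sum_k\gamma_k\le2$, and that the numbers $\beta_j=\lim_n\beta_j^{(n)}$ are summable. With $\tilde F_j=(F_j-\beta_j)_+$, every $k$-family satisfies

$$\sum_{j\in A}\tilde F_j(y_j)\le\gamma_k.\tag{14}$$

Put $g_k=2\gamma_k4^{-k}$. Any finite set of indices with numbers $y_j\ge x_k$ such that $\tilde F_j(y_j)>g_ky_j^{-2}$ is a $k$-family. Otherwise, since each $y_j^{-2}\le1$, some subset would have $4^k/2\le\sum y_j^{-2}\le4^k$, and this subset would violate (14). Applying (14) to these families shows that

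$$\delta_{jk}=\sup_{y\ge x_k}\big(\tilde F_j(y)-g_ky^{-2}\big)_+$$

satisfies $\sum_j\delta_{jk}\le\gamma_k$.

Thus $\varepsilon_j=\beta_j+\sum_k\delta_{jk}$ is summable, and $F_j(y)\le g_ky^{-2}+\varepsilon_j$ for all $y\ge x_k$. Define $g=\min(g_1,\dots,g_k)$ on $[x_k,x_{k+1})$, and $g=16+g_1$ on $(0,x_1)=(0,4)$. The required inequality holds, and $g\in\mathcal G$ by (10). $\diamond$

The second lemma is a converse to (12). It uses the logarithmic singularity of the conjugate function of an indicator, which also underlies Menshov's divergence example (see Kashin and Saakyan, 1989). Assigning disjoint frequency bands to the different values of $k$ allows them to share a single orthogonal sequence.

For odd $n\ge1$ and $f\in L_2[0,1]$, define

$$(S_nf)(x)=2\int_0^1f(s)\sin2\pi n(x-s)\,ds .$$

The functions $S_nf$ are mutually orthogonal and have integral zero. Bessel's inequality and direct calculation give

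$$\sum_n\|S_nf\|^2\le\|f\|^2,\qquad\sup_x|S_nf(x)|\le\sqrt2\,\|S_nf\|,\tag{15}$$

$$S_n1_{[t,t+1/2]}(x)=-\frac2{\pi n}\cos2\pi n(x-t),\qquad0\le t\le\tfrac12.\tag{16}$$

**Lemma 6.5** *For every admissible family whose indices exceed $J$, there are orthogonal $d_1,\dots,d_N\in\mathrm{span}\{\theta_j:j>J\}$ with $\sum_i\|d_i\|^2=1$ and*

$$\max_l|W_l(j)|\ge\frac1{8\pi y_j},\qquad j\in A.$$

*Proof.* Write $A=\bigcup_kA_k$, where $A_k$ is the index set of the $k$-family. For each $k$, choose intervals

$$\Delta_j=[t_j,t_j+\ell_j)\subset[0,\tfrac12],\qquad\ell_j=\tfrac12\,4^{-k}y_j^{-2},\qquad j\in A_k,$$

that are disjoint for different $j\in A_k$. Let $\mathcal N_k$ be the set of odd integers between $x_k$ and $x_{k+1}$. The odd integers in a range $(2^m,2^{m+1})$, $m\ge1$, have reciprocal sum at least $1/4$, so $\sum_{n\in\mathcal N_k}1/n\ge2^k/4$. Define $\Psi:L_2[0,1]\to\mathrm{span}\{\theta_j:j\in A\}$ by

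$$(\Psi f)(j)=\ell_j^{-1/2}\int_{\Delta_j}\sum_{n\in\mathcal N_k}S_nf(x)\,dx,\qquad j\in A_k .$$

By the Cauchy-Schwarz inequality, $\sum_{j\in A_k}(\Psi f)(j)^2\le\sum_{n\in\mathcal N_k}\|S_nf\|^2$. The sets $\mathcal N_k$ are disjoint, so $\Psi$ is a contraction by (15).

For $j\in A_k$, $x\in\Delta_j$ and $n\in\mathcal N_k$, we have $0\le2\pi n(x-t_j)\le2\pi x_k^2\ell_j\le\pi/4$. By (16),

$$\big|(\Psi1_{[t_j,t_j+1/2]})(j)\big|\ge\ell_j^{1/2}\cdot\frac2\pi\cdot\frac1{\sqrt2}\cdot\frac{2^k}4=\frac1{4\pi y_j}.\tag{17}$$

Let $0=s_0<\dots<s_N=1$ include all the points $t_j$ and $t_j+1/2$. Let $\Psi_0$ be the restriction of $\Psi$ to the span $\mathcal E$ of the indicators $1_{[s_{i-1},s_i]}$. Let $\iota$ be a linear isometry of $\mathcal E$ onto the span of $N$ eigenfunctions whose indices exceed $J$ and lie outside $A$. Then

$$\tilde\Psi=\Psi_0+\iota\,(\mathrm{Id}-\Psi_0^*\Psi_0)^{1/2}$$

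is an isometry on $\mathcal E$. Take $d_i=\tilde\Psi1_{[s_{i-1},s_i]}$. These are orthogonal, and their squared norms add up to one. For each $j\in A$, two of the values $W_l(j)$ differ by at least $1/(4\pi y_j)$, by (17). $\diamond$

**Proof of Theorem 3.1** Suppose that all series (4) converge almost surely, and let $Y$ be a partner. We use Gaussian randomization, as in Marcinkiewicz and Zygmund (1939). Let $G$ be an isonormal Gaussian process on $H$, independent of $X$.

Almost surely $\sum_iG(h_i)^2<\infty$, so that for fixed $G$ the elements $d_i=G(h_i)p_i$ define a series (4). By Fubini's theorem, for almost every value of $X$, the sequence

$$G(X_{c,k})=\sum_{i\le k}U_iG(h_i)$$

converges for almost every $G$. Given $X$, the variable $G(X_{c,k})-G(X_{c,l})$ is centered normal with variance $\|X_{c,k}-X_{c,l}\|^2$. Hence $(X_{c,k})$ is almost surely a Cauchy sequence, and its limit must be $X_{c,\infty}$.

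For the converse and for (b), take a series (4) with infinitely many nonzero terms, scaled so that $\sum_i\|d_i\|^2=1$. By deleting and inserting zero terms, we may write $d_i=c_if_i$, where $\{f_i\}$ is an orthonormal basis of $H$. Apply Lemma 6.1 to $a=\sum_ic_if_i$, and put

$$p_i=Of_i,\qquad u_i=R_{XX}^{-1/2}p_i\in H_0,\qquad U_i=\langle u_i,X\rangle=\eta(p_i).$$

Then $\{p_i\}$ is an orthonormal basis of $H$, and $\langle p_i,\theta_1\rangle=\langle f_i,a\rangle=c_i$.

We now adapt Example 5.2 of He, Müller and Wang (2003). Choose $1>\rho_1>\rho_2>\dots>0$ with $\sum_i\rho_i^2(\|u_i\|^2+2^i)<\infty$. Let $\{\varphi_i\}$ be orthonormal in $L_2(T_2)$, and let $Z_i$ be independent standard normal variables, independent of $X$. Set

$$V_i=\rho_iU_i+(1-\rho_i^2)^{1/2}Z_i,\qquad Y=\sum_i2^{-i/2}V_i\varphi_i .$$

The $V_i$ are orthonormal, so they are the scores of $Y$, with $\mu_i=2^{-i}$ and $r_{ji}=\rho_ip_i(j)$. The sum in (2) equals $\sum_i\rho_i^2(\|u_i\|^2+2^i)$, and $R\varphi_i=\rho_ip_i$. Thus $Y$ is a partner with canonical correlations $\rho_i$ and weight functions $u_i$. It satisfies (a) and (b) of Definition 2.2, with $B=\sum_i2^{-i/2}\rho_i\langle u_i,\cdot\rangle\varphi_i$.

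By (3), $\langle X_{c,k},\theta_1\rangle=\sqrt{\lambda_1}\sum_{i\le k}c_i\eta(p_i)$. Moreover,

$$E\sum_i|c_i|\,|\eta(p_i)-\eta(f_i)|\le\sum_i|c_i|\,\|Of_i-f_i\|\le\|O-\mathrm{Id}\|_{HS}<\infty.$$

Therefore $\lambda_1^{-1/2}\langle X_{c,k},\theta_1\rangle-\sum_{i\le k}\eta(d_i)$ converges almost surely. This proves the remaining half of (a), and also (b). $\diamond$

**Proof of Theorem 4.2**

(a) We may assume that all $\varepsilon_j>0$. Put

$$\tau_j=\inf\{x\ge0:P(|\eta_j|>x)\le2\varepsilon_j\}.$$

By right continuity, $P(|\eta_j|>\tau_j)\le2\varepsilon_j$. For $0<x<\tau_j$, inequality (6) gives $P(|\eta_j|>x)\le2g(x)/x^2$. Define

$$m_j=E[\eta_j1\{|\eta_j|\le\tau_j\}],\qquad\zeta_j=\eta_j1\{|\eta_j|\le\tau_j\}-m_j.$$

Since $E\eta_j=0$ and $E\eta_j^2=1$, the Cauchy-Schwarz inequality gives $m_j^2\le P(|\eta_j|>\tau_j)\le\min(1,2\varepsilon_j)$.

The $\zeta_j$ are independent and centered, with variance at most one. They satisfy (11) with the function $8g(x/2)+1\{x<2\}$, which belongs to $\mathcal G$. For $d_i$ as in (4), Proposition 6.3 applied to the tails of the series shows that $\sum_i\zeta(d_i)$ converges almost surely.

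By the Borel-Cantelli lemma, almost surely $\eta_j-\zeta_j=m_j$ for all large $j$. Hence $\Delta=\sum_j(\eta_j-\zeta_j)\theta_j$ belongs to $H$, and $\eta(d_i)=\zeta(d_i)+\langle d_i,\Delta\rangle$. As $\sum_id_i$ converges in $H$, the series (4) converges almost surely. Theorem 3.1 (a) gives the pathwise property.

(b) Fix $J\ge0$ and $K\ge1$. There is an admissible family, with all indices exceeding $J$, such that

$$\sum_{j\in A}P(|\eta_j|>Ky_j)>1.\tag{18}$$

Otherwise Lemma 6.4 would apply to $F_j(y)=P(|\eta_j|>Ky)1\{j>J\}$. It would give Condition 4.1, with the function $K^2g(x/K)$ and with $\varepsilon_j=1$ for $j\le J$.

Take $d_1,\dots,d_N$ from Lemma 6.5, and let $(\eta_j')$ be an independent copy of the scores. The vectors

$$\xi_j=(\eta_j-\eta_j')\,(W_1(j),\dots,W_N(j))$$

are independent and symmetric, and only finitely many are nonzero. For $j\in A$ we have $Ky_j\ge4$, so $P(|\eta_j'|\le Ky_j/2)\ge3/4$. Consequently, in the maximum norm,

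$$P\Big(\|\xi_j\|_\infty>\frac K{16\pi}\Big)\ge\tfrac34P(|\eta_j|>Ky_j).$$

By (18) and independence, $\max_j\|\xi_j\|_\infty>K/(16\pi)$ with probability at least $1-e^{-3/4}>1/2$. By (A2), $\|\sum_j\xi_j\|_\infty>K/(16\pi)$ with probability at least $1/4$. The coordinates of $\sum_j\xi_j$ are $\eta(W_l)-\eta'(W_l)$, so

$$P\Big(\max_l|\eta(W_l)|>\frac K{32\pi}\Big)\ge\frac18.\tag{19}$$

Carry out this construction for $r=1,2,\dots$, with $K=4^r$ and with $J$ beyond all indices used earlier. Multiply the elements of the $r$-th block by $2^{-r}$, and list the blocks in succession. This gives a series (4). The events in (19) depend on disjoint sets of scores, so almost surely infinitely many of them occur. On the $r$-th event, two partial sums of the series differ by more than $2^r/(32\pi)$. The partial sums are thus almost surely unbounded, and Theorem 3.1 (b) applies.

(c) Let $G$ be as in the proof of Theorem 3.1, and let $\kappa=P(|N(0,1)|>1)$. For $n>k$,

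$$\kappa\,P\Big(\max_{k<l\le n}\|X_{c,l}-X_{c,k}\|>y\Big)\le P\Big(\max_{k<l\le n}\Big|\sum_{k<i\le l}U_iG(h_i)\Big|>y\Big)\le\frac C{y^2}\sum_{i>k}\|h_i\|^2.$$

The first inequality follows by conditioning on $X$. The second follows by conditioning on $G$ and applying (13) with $\zeta_j=\eta_j$ and $d_i=G(h_i)p_i$. The last sum equals $E\|X_{c,k}-X_{c,\infty}\|^2$. Letting $n\to\infty$, and using

$$\sup_{l\ge k}\|X_{c,l}-X_{c,\infty}\|\le2\sup_{l>k}\|X_{c,l}-X_{c,k}\|,$$

we obtain (7). $\diamond$

**Proof of Corollary 4.3** If (6) holds, letting $j\to\infty$ gives $x^2P(|\eta_1|>x)\le g(x)$. Since $g$ is nonincreasing, $\bar g\le g$, and (8) follows. Conversely, under (8) we may take $g=\bar g\le1$ and $\varepsilon_j=0$ in (6). Theorem 4.2 gives the first assertion.

For the moment conditions, integrate

$$x^2P(|\eta_1|>x)\le\bar g(x)\le E[\eta_1^21\{|\eta_1|>x\}]$$

against $x^{-1}\log x$ over $(1,\infty)$. The integral on the left is finite exactly when $E[\eta_1^2\log_+|\eta_1|]<\infty$, and that on the right equals $\frac12E[\eta_1^2\log_+^2|\eta_1|]$. Under the monotonicity assumption, the first inequality is an equality for large $x$. $\diamond$

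**Proof of Theorem 5.1**

(a) Let $K$ be the supremum in (9). Then $P(|\eta(a)|>x)\le K/(x^2\phi(x))$ whenever $\|a\|\le1$. Take nonzero orthogonal $d_1,\dots,d_n$ with $\sum_i\|d_i\|^2=1/2$, and use the cells from the proof of Proposition 6.3. The numbers

$$b_m=\phi(2^{m/4})^{-1/2}+2^{-m/4},\qquad m\ge0,$$

are summable by assumption. Let $Q_m$ be the maximum of $|\eta(W_I-W_{I'})|$ over the cells $I$ of level $m+1$. Since $\|W_I-W_{I'}\|\le2^{-m/2}$, we have for $y\ge1$

$$P(Q_m>yb_m)\le\frac{2^{m+1}K}{2^my^2b_m^2\,\phi(2^{m/2}yb_m)}\le\frac{2K}{y^2}.$$

Thus $E\max_l|\eta(W_l)|\le\sum_mEQ_m\le(1+2K)\sum_mb_m$. By homogeneity, $E\max_l|\eta(W_l)|\le C(\sum_i\|d_i\|^2)^{1/2}$ for all finite orthogonal sequences. Every series (4) therefore converges almost surely, and Theorem 3.1 (a) applies.

(b) In this part $n$ runs over the odd positive integers. By monotonicity, $\sum_nn^{-1}\phi(n)^{-1/2}=\infty$. Choose integers $N_r$ with $\sum_{n\le N_r}n^{-1}\phi(n)^{-1/2}\ge4^r$.

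Given the eigenvalues and eigenfunctions, identify $H$ isometrically with the orthogonal sum of countably many copies of $L_2[0,1]$. Let $\omega_1,\omega_2,\dots$ be independent and uniform on $[0,1]$. For $f=(f_r)\in H$, put

$$\Lambda f=\sum_r\sum_{n\le N_r}\phi(n)^{-1/2}(S_nf_r)(\omega_r).$$

By (15), $\Lambda$ is a contraction from $H$ into the centered square integrable variables. Let $G$ be an isonormal process on $H$, independent of the $\omega_r$. Then

$$\eta(f)=\Lambda f+G\big((\mathrm{Id}-\Lambda^*\Lambda)^{1/2}f\big)$$

is a linear isometry. The scores $\eta_j=\eta(\theta_j)$ define through (1) a process with the prescribed covariance operator.

To verify (9), let $\|f\|=1$ and $w_n=\sum_r\|S_nf_r\|^2$, so that $\sum_nw_n\le1$. For an integer $m\ge1$, write $\eta(f)=L_m+L_m'$, where $L_m'$ consists of the terms of $\Lambda f$ with $n>m$. Then

$$E[(L_m')^2]\le\sum_{n>m}w_n/\phi(n).$$

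The variable $L_m$ is a sum of independent centered terms. One of them is normal with variance at most one, and the others are bounded by $\sqrt{2m}\,\|f_r\|$, $r\ge1$. By (A3), $P(|L_m|>x)\le2\exp(-x^2/(6m))$. Hence $E[L_m^21\{|L_m|>m/2\}]\le Ce^{-cm}$, with absolute constants $C,c>0$. We also have

$$\eta(f)^21\{|\eta(f)|>m\}\le4(L_m')^2+4L_m^21\{|L_m|>m/2\}.$$

It follows that

$$\begin{aligned}E[\eta(f)^2\phi(|\eta(f)|)]&\le\phi(1)+\sum_{m\ge1}(\phi(m+1)-\phi(m))\,E[\eta(f)^21\{|\eta(f)|>m\}]\\&\le\phi(1)+4\sum_nw_n+4C\sum_{m\ge1}\phi(m+1)e^{-cm}.\end{aligned}$$

This is bounded uniformly in $f$, because $\phi$ has polynomial growth.

Finally, let the $r$-th block of a series (4) consist of the indicators of the $8N_r$ successive intervals of length $1/(8N_r)$, placed in the $r$-th copy of $L_2[0,1]$ and multiplied by $2^{-r}$. Choose a grid point $t\in[0,1/2]$, as a function of $\omega_r$, such that $\omega_r$ is within $1/(8N_r)$ of $t$ or of $t+1/2$. For odd $n\le N_r$, the numbers $\cos2\pi n(\omega_r-t)$ then have a common sign and modulus at least $1/\sqrt2$.

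Consider the sum of the consecutive terms of the block that correspond to $[t,t+1/2]$. By (16), the part contributed by $\Lambda$ has modulus at least $(\sqrt2/\pi)2^r$. Given $\omega_r$, the part contributed by $G$ is centered normal with variance at most $4^{-r}$, so it tends to zero almost surely. The partial sums are therefore almost surely unbounded, and Theorem 3.1 (b) completes the proof. $\diamond$

## Appendix

The following classical inequalities were used. For the first, see Kashin and Saakyan (1989); for the second, Ledoux and Talagrand (1991); and for the third, Hoeffding (1963).

*Rademacher-Menshov inequality.* If $e_1,\dots,e_N$ are orthogonal in $L_2(\mu)$, where $\mu$ is a $\sigma$-finite measure, then

$$\int\max_{l\le N}\Big|\sum_{i\le l}e_i\Big|^2d\mu\le(2+\log_2N)^2\sum_{i\le N}\|e_i\|^2.\tag{A1}$$

*Lévy's inequality.* For finitely many independent symmetric random vectors $\xi_j$ in a finite-dimensional normed space, and $y>0$,

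$$P\Big(\max_j\|\xi_j\|>y\Big)\le2P\Big(\Big\|\sum_j\xi_j\Big\|>y\Big).\tag{A2}$$

*Hoeffding's inequality.* A centered variable $\xi$ with $|\xi|\le b$ satisfies $Ee^{s\xi}\le e^{s^2b^2/2}$ for all real $s$, as does a centered normal variable with variance at most $b^2$. For independent variables $\xi_r$ of these two kinds, with constants $b_r$ such that $\sum_rb_r^2\le v$,

$$P\Big(\Big|\sum_r\xi_r\Big|>x\Big)\le2e^{-x^2/(2v)},\qquad x>0.\tag{A3}$$
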